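# Multi-User Privacy Mechanism Design: The Optimal Loss for Arbitrary Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data disclosure to many users under a mutual information leakage constraint is considered. An agent holds $N$ independent pairs $(X_i,Y_i)$ of private and useful data, each of $K$ users wants a sub-vector of $Y$, and one message is released to all of them. If every $X_i$ is a function of $Y_i$, the best weighted utility is the value of a linear program. For general correlation there is a loss against this value, and the bounds of Zamani, Oechtering and Skoglund leave a gap linear in $N$.

We determine the loss within factors $O(\log^3N)$ and a negligible additive term, for all finite sources, all demands and weights, and every price of leakage. No constant depends on $K$. The answer is an explicit formula in the nearest-neighbor distances of a metric that the demands induce on the components. For non-singular sources, nested demands cost about $N^{1/3}$ bits per user, and boxes in dimension $D\ge2$ cost about $N^{1-1/D}$. Every component-wise mechanism loses order $N$ in these examples. At zero leakage we obtain a simultaneous strong functional representation lemma for an arbitrary family of sub-vectors, with a matching converse. Finally, Reed–Muller codes show that a power of $\log N$ cannot be avoided in any formula of this kind.

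## I. Introduction

The trade-off between privacy and utility, both measured by mutual information, has been studied mostly for one user. The privacy funnel is formulated in [2], and its zero-leakage case is treated in [3]. In [4], the agent also sees the private data, and mechanisms are built from functional representations. Positive leakage is allowed in [5].

For one user and zero leakage, the loss against the ideal utility $H(Y|X)$ is now well understood. The Strong Functional Representation Lemma (SFRL) [6] bounds it by a logarithm. In [7], its growth for product sources is shown to depend on whether the channel is singular. In [8], it is determined within 1.45 bits, and in [9] the sources with no loss are characterized.

Much less is known for overlapping demands. Liu and Wang [10] assume that each private component is a function of the useful one. They show that the components can then be privatized in parallel, which leads to a linear program. The work closest to ours is that of Zamani, Oechtering and Skoglund [1], who allow arbitrary correlation within each pair; a related multi-task model appears in [11]. The mechanisms in [1] are again parallel, and the upper and lower bounds differ by one term per component. One can instead apply a single-user result to each cell of the Venn diagram of the demands. This may give no improvement once $K\ge\log N$, since the cells can be single components. It also does not say what loss is unavoidable.

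In this paper we find the unavoidable loss. Let $\mu_i$ be the total weight of the users who want $Y_i$. Let the distance between two components be the total weight of the users who want exactly one of them, and let $r_i(m)$ be the distance from $i$ to its $m$-th nearest neighbor. Suppose, for example, that each pair is dependent and has full support. When leakage has price $\beta$, we prove that the optimal loss is, up to logarithmic factors and a negligible additive term,
$$\sum_{i=1}^N\ \max_{m\ge1}\ \min\Big\{\frac{\mu_i}{m},\ \frac{r_i(m)}{\sqrt m},\ \frac{(\beta-\mu_i)^+}{\sqrt m}\Big\}.$$
Theorems 1 and 2 give the result for all finite sources, which fall into three types.

The converse builds on Razborov's bound for submodular complexity measures [12]. That argument needs complements of sets, which a family of demands does not supply. We obtain them through a parity construction inside the Lovász extension [13], and then apply the Csiszár sum identity [14]. The mechanism arranges Slepian–Wolf binning [15] and privacy amplification [16] along a tree, passing only a short remainder from each node to its parent.

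## II. System Model and Problem Formulation

Let $N\ge2$, and let $(X_i,Y_i)$, $i\in[N]$, be independent pairs on finite alphabets, with laws taken from a fixed finite list. The positive constants $c,C,c_0$ depend only on this list, and $c,C$ may change between lines. Logarithms are binary. Put
$$H_i=H(Y_i|X_i),\qquad I_i=I(X_i;Y_i),\qquad \ell_i=-\log P_{Y_i|X_i}(Y_i|X_i),$$
and let $b\ge1$ bound all $\ell_i$ and all $\log|\mathcal Y_i|$.

User $k$ has weight $\lambda_k\ge0$ and demands $Y_{S_k}=(Y_i)_{i\in S_k}$. The problem posed in [1] is to find
$$h^K_\epsilon=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}\ \sum_{k=1}^K\lambda_kI(Y_{S_k};U).\tag{1}$$
By the support lemma [14], $U$ may be taken finite. Let $\mu_i=\sum_{k:\,i\in S_k}\lambda_k$. For $\beta\in[0,\infty]$, with $\infty\cdot0=0$, define
$$J_\beta(U)=\sum_k\lambda_kI(Y_{S_k};U)-\beta I(X;U),\qquad \bar J_\beta=\sum_i\big(\mu_iH_i+(\mu_i-\beta)^+I_i\big).$$
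The *loss* at price $\beta$ is $G_\beta=\bar J_\beta-\sup_UJ_\beta(U)$. Time sharing makes (1) concave in $\epsilon$, so
$$h_\epsilon^K=\min_{\beta\in[0,\infty]}\{\beta\epsilon+\bar J_\beta-G_\beta\}.\tag{2}$$
Solving (1) therefore amounts to finding $G_\beta$. Without the loss, (2) becomes the linear program
$$\bar h_\epsilon=\min_\beta\{\beta\epsilon+\bar J_\beta\}=\sum_i\mu_iH_i+\max\Big\{\sum_i\mu_i\epsilon_i:\ 0\le\epsilon_i\le I_i,\ \sum_i\epsilon_i\le\epsilon\Big\}.\tag{3}$$

**Definition 1.** Component $i$ is *perfect* if some $V$ satisfies
$$I(X_i;V)=H(Y_i|X_i,V)=I(X_i;V|Y_i)=0.$$
It has *type* $\theta=1/2$, or is *non-singular*, if $\ell_i$ is not almost surely a function of $Y_i$. If neither holds, it has *type* $\theta=0$.

A non-singular component is never perfect [9, Lemma 2]. Every dependent pair with full support is non-singular, and a pair with $X_i$ a function of $Y_i$ is perfect [4]. A uniformly random ordered pair of distinct elements of $\{1,2,3\}$ has type $0$ [9, Example 1].

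**Definition 2.** Let
$$d(i,j)=\sum_k\lambda_k\,|1_{S_k}(i)-1_{S_k}(j)|.$$
For $i$ of type $\theta$, let $r_i(m)$ be the $m$-th smallest of the distances from $i$ to the other components of that type, or $\infty$ if there are fewer than $m$. Set
$$\gamma_i=\max_{m\ge1}\frac1m\min\big\{\mu_i,\ m^\theta r_i(m),\ m^\theta(\beta-\mu_i)^+\big\},\qquad\Gamma_\beta=\sum_i\gamma_i,\tag{4}$$
where $\gamma_i=0$ for perfect components.

The function $d$ is a pseudometric with $d(i,j)\ge|\mu_i-\mu_j|$. The maximum in (4) is attained at some $m\le N$, so $\Gamma_\beta$ can be computed in time polynomial in $N$ and $K$.

*Remark 1.* Hashing $m$ components together leaves a remainder of about $m^\theta$ bits. The three terms in (4) are the costs of treating this remainder by the SFRL, passing it to a neighboring group, or leaking it.

*Remark 2.* In [1], the whole leakage budget is given to one component $i$. This agrees with (3) when $\epsilon\le I_i$. For larger budgets the constraints $\epsilon_i\le I_i$ are needed.

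## III. Main Results

We first reduce the problem to components of one type. We then derive upper and lower bounds on $h^K_\epsilon$ and study special cases. Two known facts are used: the identity
$$H(Y|X)+I(X;V)-I(Y;V)=I(X;V|Y)+H(Y|X,V),\tag{5}$$
and the following lemma.

**Lemma 1** (SFRL [6, Theorem 1]). *For finite random variables $A,B$, there is a finite $Z$ independent of $A$ with $H(B|A,Z)=0$ and $I(B;Z)\ge H(B|A)-\log(I(A;B)+1)-4$.*

Let $G_\beta(R)$ be the loss of the system with components $R\subseteq[N]$ and demands $S_k\cap R$. Let $\mathcal N_\theta$ be the set of components of type $\theta$ with $0<\mu_i<\beta$.

**Lemma 2.** *We have*
$$0\le G_\beta(\mathcal N_\theta)\le G_\beta\le G_\beta(\mathcal N_0)+G_\beta(\mathcal N_{1/2}).$$
*Moreover, $\gamma_i=0$ outside $\mathcal N_0\cup\mathcal N_{1/2}$. For $i\in\mathcal N_\theta$, the value $\gamma_i$ is unchanged when computed within $\mathcal N_\theta$.*

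*Proof.* We show that deleting a component $i$ does not increase the loss. Write $X'$ for the remaining private data and $S'=S\setminus\{i\}$. Given $U$, we construct a mechanism $U'$ for the smaller system that contains $U$. Users who do not demand $i$ can only gain.

If $\mu_i<\beta$, take $U'=(U,X_i)$. Then $I(X;U)=I(X_i;U)+I(X';U')$. For $S\ni i$,
$$I(Y_S;U)\le I(X_i,Y_S;U)\le I(X_i;U)+I(Y_{S'};U')+H_i.$$
So the objective drops by at most $\mu_iH_i$.

If $\mu_i\ge\beta$, take $U'=(U,Y_i)$. Then $I(X;U)\ge I_i+I(X';U')-H(Y_i|U)$. For $S\ni i$,
$$I(Y_S;U)=H(Y_i)-H(Y_i|U)+I(Y_{S'};U').$$
So the objective drops by at most $\mu_iH(Y_i)-\beta I_i$. In both cases the bound is the $i$-th term of $\bar J_\beta$. Since the empty system has no loss, the first two inequalities follow.

For the third, treat $\mathcal N_0$ and $\mathcal N_{1/2}$ independently. For any other component, release $Y_i$ if $\mu_i\ge\beta$, nothing if $\mu_i=0$, and otherwise the variable $V$ of Definition 1. These choices add no loss.

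The claim $\gamma_i=0$ is immediate. For $i\in\mathcal N_\theta$, (4) depends on $r_i(m)$ only through $\min\{r_i(m),\mu_i,\beta-\mu_i\}$. A deleted component $j$ of the same type has $d(i,j)\ge\min\{\mu_i,\beta-\mu_i\}$, so it has no effect. ∎

In Lemmas 3–8 we work in one such *reduced system* $\mathcal N=\mathcal N_\theta\ne\emptyset$, using only $|\mathcal N|\le N$.

### A. Upper bounds on $h_\epsilon^K$

The first lemma concerns a single block of components. Its square root has the same origin as the second-order term in secret key agreement [17].

**Lemma 3.** *There is $c_0>0$ such that, for every nonempty $A\subseteq\mathcal N$ and every finite $V$,*
$$I(X_A;V|Y_A)\le c_0\quad\Longrightarrow\quad H(Y_A|X_A,V)+I(X_A;V)\ge c_0|A|^\theta.$$

*Proof.* See Appendix A. ∎

Fix a mechanism $U$, independent of $X$ if $\beta=\infty$. Let $e_i=I(X_i;U|(X_j)_{j<i})$, and define
$$e(S)=\sum_{i\in S}e_i,\qquad f(S)=H(Y_S|U)-I(X_S;Y_S)+e(S).$$
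Independence of the components gives $e(S)\ge I(X_S;U)$. The function $f$ is submodular with $f(\emptyset)=0$, and
$$\bar J_\beta-J_\beta(U)=\sum_k\lambda_kf(S_k)+\sum_i(\beta-\mu_i)e_i.\tag{6}$$

**Lemma 4.** *Let $E\subseteq\mathcal N$ be partitioned into linearly ordered blocks, and let $W$ be a union of blocks. For a block $A$, let $V_A$ consist of $U$, the useful data of the earlier blocks inside $W$, and the private data of all later blocks. Then*
$$f(W)+e(E\setminus W)\ge\sum_{A\subseteq W}\big[I(X_A;V_A|Y_A)+H(Y_A|X_A,V_A)\big]+\sum_{A\subseteq E\setminus W}I(X_A;V_A).$$
*In particular, $f\ge0$.*

*Proof.* Let $Z_A=Y_A$ for $A\subseteq W$, and let $Z_A$ be constant otherwise. Since the blocks are independent,
$$I(U;Z_{<A},X_{\ge A})-I(U;Z_{\le A},X_{>A})=I(X_A;V_A)-I(Z_A;V_A).$$
The left sides sum to $I(X_E;U)-I(Y_W;U)$. Also,
$$f(W)+e(E\setminus W)\ge H(Y_W|X_W)+I(X_E;U)-I(Y_W;U).$$
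Substitute the sum and apply (5) to each block inside $W$. Taking $E=W$ gives $f\ge0$. ∎

Now consider any list $T_1,\dots,T_n$ of subsets of $\mathcal N$, with repetitions allowed. Put
$$\Sigma=\sum_lf(T_l),\qquad \deg=\sum_l1_{T_l},\qquad L_j=\{i:\deg(i)\ge j\}.$$
A *cell* is a maximal set of elements of $L_1$ that belong to the same sets $T_l$. The next lemma controls arbitrary unions of cells, at a cost independent of $n$.

**Lemma 5.** *We have $\sum_{j\ge1}f(L_j)\le\Sigma$. For every union of cells $R$,*
$$\sum_{j\ge1}f\big(L_{j+1}\cup(R\cap L_j)\big)\le24\,\Sigma\log N.$$

*Proof.* For $\varphi:\mathcal N\to\mathbb Z_{\ge0}$, let $\hat f(\varphi)=\sum_{j\ge1}f(\{\varphi\ge j\})$. The Lovász extension $\hat f$ of a submodular function with $f(\emptyset)=0$ is subadditive [13]. This gives the first claim.

For $R\subseteq L_1$, write $\bar R=L_1\setminus R$ and
$$F(R)=\hat f(\deg+1_R)=\sum_{j\ge0}f\big(L_{j+1}\cup(R\cap L_j)\big).$$
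Each term is nonnegative and submodular in $R$, and hence so is $F$.

For $M\subseteq[n]$, let $\varphi=\sum_{l\in M}1_{T_l}$, and let $O$ be the set on which $\varphi$ is odd. The level sets of $\varphi+1_O$ are the sets $\{\varphi\ge j\}$ with $j$ odd, each taken twice. Those of $\varphi-1_O$ are the sets with $j$ even, each taken twice. Thus
$$\hat f(\varphi+1_O)+\hat f(\varphi-1_O)=2\hat f(\varphi),$$
and subadditivity gives
$$F(O)+F(\bar O)\le2\hat f(\deg-\varphi)+2\hat f(\varphi)+f(L_1)\le3\Sigma.\tag{7}$$
For uniformly random $M$, the set $O$ separates two given cells with probability $1/2$. Hence some $p=\lceil2\log N\rceil$ such sets $O_1,\dots,O_p$ separate all pairs of cells.

We now use Razborov's recursion [12]. Let $R_q$ be a uniformly random union of the classes into which $O_1,\dots,O_q$ divide $L_1$. By (7) with $M=\emptyset$, we have $\mathbb EF(R_0)\le3\Sigma/2$. If $R',R''$ are independent copies of $R_{q-1}$, then $R_q$ has the law of
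$$(R'\cap O_q)\cup(R''\cap\bar O_q)=(R'\cup\bar O_q)\cap(R''\cup O_q).$$
A nonnegative submodular function is subadditive under both unions and intersections. Therefore
$$\begin{aligned}2\,\mathbb EF(R_q)&\le\mathbb E\big[F(R'\cap O_q)+F(R'\cup O_q)+F(R'\cap\bar O_q)+F(R'\cup\bar O_q)\big]\\&\le2\,\mathbb EF(R_{q-1})+3\Sigma.\end{aligned}$$
So $\mathbb EF(R_p)\le\frac32(p+1)\Sigma\le6\Sigma\log N$.

Finally, fix a union of cells $R$. Put $R'=R_p$ and $R''=R_p\triangle\bar R$. Then $R=(R'\cap R'')\cup(\bar R'\cap\bar R'')$, and all four sets have the law of $R_p$. Hence $F(R)\le24\Sigma\log N$. ∎

**Lemma 6.** *For every collection $\mathcal A$ of cells, with union $Q$,*
$$\sum_{A\in\mathcal A}\min\{|A|^\theta,\deg A\}\le C\big(\Sigma\log N+e(Q)\big).$$

*Proof.* Order all cells by decreasing degree. Let $V_A^*$ consist of $U$, the useful data of all earlier cells, and the private data of the later cells with the same degree as $A$. Put $a_A=I(X_A;V_A^*|Y_A)$. Lemma 4 with $E=W=L_j$ gives $f(L_j)\ge\sum_{A\subseteq L_j}a_A$. Summing over $j$ gives
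$$\sum_Aa_A\deg A\le\Sigma.$$
So the cells with $a_A>c_0$ contribute at most $\Sigma/c_0$.

For the other cells, form $R$ by keeping each cell of $\mathcal A$ independently with probability $1/2$. For every $j\ge1$, apply Lemma 4 to
$$E=L_{j+1}\cup(Q\cap L_j),\qquad W=L_{j+1}\cup(R\cap L_j),$$
and retain only the terms of the cells $A\in\mathcal A$ of degree $j$. For such a cell, $V_A$ is part of $V_A^*$, and its composition does not depend on whether $A$ was kept. If $a_A\le c_0$, Lemma 3 therefore shows that the expected term of $A$ is at least $c_0|A|^\theta/2$.

The sets $E\setminus W$ for different $j$ are disjoint subsets of $Q$. Summing over $j$ and using Lemma 5,
$$\frac{c_0}2\sum_{A\in\mathcal A:\ a_A\le c_0}|A|^\theta\le24\Sigma\log N+e(Q).\qquad∎$$

**Theorem 1.** *For all $K$, all demands and weights, and all $\beta\in[0,\infty]$,*
$$G_\beta\ge c\,\Gamma_\beta/\log^3N.$$

*Proof.* By Lemma 2 it suffices to treat a reduced system. Let $m_i\le N$ attain the maximum in (4), and put $\tau_i=\gamma_im_i^{1-\theta}$. Then
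$$\tau_i\le r_i(m_i),\qquad\tau_i\le\beta-\mu_i,\qquad\tau_im_i^\theta\le\mu_i.\tag{8}$$
The components with $\gamma_i\ge\Gamma_\beta/(2N)$ carry at least half of $\Gamma_\beta$, and their values $\tau_i$ lie in $[\Gamma_\beta/(2N),N\Gamma_\beta]$. Hence there is $\tau>0$ such that $\mathcal I=\{i:\tau\le\tau_i<2\tau\}$ satisfies
$$\sum_{i\in\mathcal I}\gamma_i\ge c\,\Gamma_\beta/\log N.\tag{9}$$

Let $t=16\log N/\tau$. Form a random list by taking each $S_k$ an independent Poisson$(t\lambda_k)$ number of times. Then $\mathbb E\Sigma=t\sum_k\lambda_kf(S_k)$, and $\deg(i)$ is Poisson$(t\mu_i)$. The list fails to separate $i$ from $j$ with probability $\exp(-t\,d(i,j))$.

Call $i\in\mathcal I$ *good* if $\deg(i)\ge t\mu_i/2$ and the list separates $i$ from every $j$ with $d(i,j)\ge\tau/2$. By Chebyshev's inequality and a union bound, this fails with probability at most
$$4/(t\mu_i)+N\exp(-t\tau/2)\le1/2.$$
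By (8), the cell $A$ of a good $i$ satisfies $|A|\le m_i$ and $\deg A\ge m_i^\theta$. Moreover, every $j\in A$ has $\beta-\mu_j\ge\tau/2$.

Let $\mathcal A$ consist of the cells that contain a good component. Then
$$\sum_{A\in\mathcal A}\min\{|A|^\theta,\deg A\}\ge\sum_{i\text{ good}}m_i^{\theta-1}\ge\sum_{i\text{ good}}\frac{\gamma_i}{2\tau},\qquad e(Q)\le\frac2\tau\sum_j(\beta-\mu_j)e_j.$$
Apply Lemma 6, take expectations and multiply by $\tau$. By (6),
$$\sum_{i\in\mathcal I}\gamma_i\le C\log^2N\,\big(\bar J_\beta-J_\beta(U)\big).$$
Since $U$ was arbitrary, (9) completes the proof. ∎

### B. Lower bounds on $h_\epsilon^K$

A *labeled forest* is a rooted forest whose leaves are the elements of $\mathcal N$. No leaf is a root, and there are at most $2N^2$ internal nodes. Each node $v$ has a label $\pi(v)\in\mathcal N$, with $\pi(i)=i$ at the leaves. Let $m_v$ be the number of leaves in the subtree of $v$, and let $v^+$ be its parent. Define
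$$\operatorname{cost}=\sum_{v\text{ not a root}}m_v^\theta\,d(\pi(v),\pi(v^+))+\sum_{v\text{ a root}}\min\big\{\mu_{\pi(v)},\ m_v^\theta(\beta-\mu_{\pi(v)})\big\}.$$

**Lemma 7.** *For every labeled forest,*
$$G_\beta(\mathcal N)\le C\log N\cdot\operatorname{cost}+N^{-2}\sum_{i\in\mathcal N}\mu_i.$$

*Proof.* The mechanism and its analysis are given in Appendix B. ∎

We build the forest by a greedy choice of disjoint balls, in the spirit of facility location algorithms such as [18].

**Lemma 8.** *Some labeled forest has cost at most $C\,\Gamma_\beta\log^2N$.*

*Proof.* Write $\Gamma=\Gamma_\beta>0$ and $\bar\gamma_i=\gamma_i+\Gamma/N$, so that $\sum_i\bar\gamma_i\le2\Gamma$. Let $\mathsf B(z,\rho)$ be the closed ball of radius $\rho$ about $z$.

Call $z$ *stable* at radius $\rho$ if $\bar\gamma_i\ge\bar\gamma_z/2$ for all $i\in\mathsf B(z,\rho)$. From an unstable point, a step of length at most $\rho$ reduces $\bar\gamma$ by a factor of at least two. So a stable point is reached within $\log(2N)$ steps.

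Scan the stable points in order of increasing $\bar\gamma$, and keep a point as a *center* if it is farther than $2\rho$ from all earlier centers. The balls of radius $\rho$ about the centers are disjoint. With $a=\log(2N)+2$, each $i$ has a center $\psi_\rho(i)$ such that
$$d(i,\psi_\rho(i))\le a\rho,\qquad\bar\gamma_{\psi_\rho(i)}\le\bar\gamma_i.$$

Let $\rho_j=2^j\Gamma/N$ for $0\le j\le q=\lceil2\log N\rceil$. Internal nodes are pairs $(j,z)$ with label $z$, created when they receive a child. Attach leaf $i$ to $(0,\psi_{\rho_0}(i))$. These edges cost at most $a\Gamma$ in total.

Process the levels in increasing order. Make $v=(j,z)$ a root if
$$\min\{\mu_z,m_v^\theta(\beta-\mu_z)\}\le m_v^\theta\rho_j,$$
and otherwise attach it to $(j+1,\psi_{\rho_{j+1}}(z))$. Taking $m=N$ in (4) gives $\min\{\mu_z,\beta-\mu_z\}\le N\gamma_z\le\rho_q$. So every node at level $q$ is a root, and there are at most $N(q+1)\le2N^2$ internal nodes.

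Let $m=\max\{m_v,|\mathsf B(z,\rho_j)|\}$. Then $r_z(m)>\rho_j$. Whether or not $v$ is a root, its cost is at most
$$\begin{aligned}2a\min\{\mu_z,\ m_v^\theta\rho_j,\ m_v^\theta(\beta-\mu_z)\}&\le2a\,m\gamma_z\\&\le2a\Big(\sum_{i\text{ below }v}\bar\gamma_i+2\sum_{i\in\mathsf B(z,\rho_j)}\bar\gamma_i\Big).\end{aligned}$$
The last step uses stability and the fact that $\bar\gamma$ does not increase toward the root. Within one level the leaf sets are disjoint, and so are the balls. Each level therefore costs at most $12a\Gamma$. ∎

**Theorem 2.** *For all $K$, all demands and weights, and all $\beta\in[0,\infty]$,*
$$G_\beta\le C\,\Gamma_\beta\log^3N+\frac{\max_i\mu_i}{N}.$$
*The last term can be omitted when $\beta=\infty$.*

*Proof.* Combine Lemmas 2, 7 and 8. When $\beta=\infty$, we have $\gamma_i\ge\mu_i/N$ in a reduced system, which absorbs the last term of Lemma 7. ∎

Theorems 1 and 2, together with (2), describe the whole trade-off.

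**Corollary 1.** *Let $h_\epsilon[\kappa]=\inf_\beta\{\beta\epsilon+\bar J_\beta-\kappa\Gamma_\beta\}$. For every $\epsilon\ge0$,*
$$h_\epsilon[C\log^3N]-\frac{\max_i\mu_i}N\ \le\ h_\epsilon^K\ \le\ h_\epsilon[c/\log^3N].$$

A power of $\log N$ between the two bounds is necessary for any formula that sees the demands only through $\mu$ and $d$.

**Proposition 1.** *For one fixed source and infinitely many $N$, there are two systems of demands with the same $\mu$ and $d$ such that $G_1\ge cN$ for the first and $G_1\le CN/\sqrt{\log N}$ for the second.*

*Proof.* See Appendix C. ∎

### C. Special case $\epsilon=0$ (simultaneous functional representation)

Here the result says how well one functional representation can serve every member of a family of sub-vectors.

**Corollary 2.** *Let $\Gamma^*$ be the supremum of $\Gamma_\infty$ over all probability vectors $\lambda$. Then*
$$\frac{c\,\Gamma^*}{\log^3N}\le\inf_{\substack{U:\ I(X;U)=0\\H(Y|X,U)=0}}\ \max_k\big[H(Y_{S_k}|U)-I(X;Y_{S_k})\big]\le C\,\Gamma^*\log^3N.$$

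*Proof.* The condition $H(Y|X,U)=0$ costs nothing, since we may append the variable of Lemma 1 with $A=(X,U)$ and $B=Y$. The $\lambda$-average of the brackets is $\bar J_\infty-J_\infty(U)$. By time sharing, the attainable vectors of brackets form a convex set. The minimax theorem identifies the middle expression with $\max_\lambda G_\infty$, and Theorems 1 and 2 apply. ∎

*Remark 3.* The loss can be exponential in the number of users. Take unit weights and $N=2^K-1$ imperfect components, one for each nonempty set of users. Then $\gamma_i\ge1$, so $G_\infty\ge c\,2^K/K^3$.

### D. Special case of nested demands and boxes

Index i.i.d. imperfect components by $[n]^D$, so that $N=n^D$. For each $k\in[n]^D$, let one user of weight $1/N$ demand the box $[k_1]\times\dots\times[k_D]$. For $D=1$ the demands are the prefixes. A mechanism $(U_i)_i$ is *parallel* if the triples $(U_i,X_i,Y_i)$ are independent, as in [1].

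**Corollary 3.** *Fix $D$ and $\delta>0$, and allow the constants to depend on them. Let $n$ be large and $0\le\epsilon\le(1-\delta)I(X;Y)$. Then*
$$\frac{cN^s}{\log^3N}\le\bar h_\epsilon-h^K_\epsilon\le CN^s\log^3N,\qquad s=\begin{cases}1/3,&D=1\text{ and }\theta=1/2,\\1-1/D,&\text{otherwise.}\end{cases}$$
*Every parallel mechanism with leakage at most $\epsilon$ has utility at most $\bar h_\epsilon-cN$.*

*Proof.* Let $\beta^*$ attain the minimum in (3). By (2),
$$G_{\beta^*}\le\bar h_\epsilon-h_\epsilon^K\le\sup_\beta G_\beta.$$
Since $d(i,j)\le\|i-j\|_1/n$, we have $r_i(m)\le Cm^{1/D}/n$ for $m<N$. Substituting in (4) gives $\gamma_i\le CN^{s-1}$, and Theorem 2 gives the upper bound.

By optimality of $\beta^*$, at least $\delta N$ components have $\mu_i\le\beta^*$. The empirical law of the $\mu_i$ converges to that of a product of $D$ independent uniform variables. Hence, for a constant $a>0$, we have $\beta^*\ge4a$, and at least $cN$ components have $a\le\mu_i\le2a$.

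For $j\ne i$, we have $d(i,j)\ge\mu_i/n$. To see this, choose a coordinate $l$ with $j_l>i_l$ if there is one, and otherwise one with $j_l<i_l$. Every box with $k_l=\min\{i_l,j_l\}$ and $k_{l'}\ge i_{l'}$ for $l'\ne l$ separates $i$ from $j$.

Taking $m=1$ at $\beta=\beta^*$ now gives $\gamma_i\ge a/n$ on those $cN$ components. If $D=1$ and $\theta=1/2$, use instead $r_i(m)\ge m/(2N)$ and $m=\lceil N^{2/3}\rceil$, which give $\gamma_i\ge cN^{-2/3}$. Theorem 1 gives the lower bound.

For a parallel mechanism, $\bar J_{\beta^*}-J_{\beta^*}(U)$ is a sum of nonnegative single-component losses. By (5) and Lemma 3, a component with $\mu_i<\beta^*$ contributes
$$\mu_i\big[I(X_i;U_i|Y_i)+H(Y_i|X_i,U_i)\big]+(\beta^*-\mu_i)I(X_i;U_i)\ge c_0\min\{\mu_i,\beta^*-\mu_i\}.$$
These terms sum to at least $cN$. The utility is at most $\beta^*\epsilon+J_{\beta^*}(U)$, which proves the last claim. ∎

## IV. Conclusion

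The loss in the multi-user problem of [1] has been determined within polylogarithmic factors, uniformly in the number of users, their demands and their weights. Apart from constants, the source enters only through the types of its components, and the demands enter only through $\mu$ and $d$. Parallel mechanisms are optimal for perfect components, but otherwise their loss can exceed the optimum by a power of $N$. We have not found the best power of $\log N$, and our mechanism uses random hash functions without an efficient construction.

## Appendix A: Proof of Lemma 3

*Type $0$.* For one component, the infimum over $V$ of
$$I(X_i;V|Y_i)+H(Y_i|X_i,V)+I(X_i;V)$$
is attained, by the support lemma and compactness. It is positive because the component is not perfect.

For a block $A\ni i$, put $V'=(V,X_{A\setminus\{i\}})$. By independence of the components, each of the three terms for $(X_i,Y_i,V')$ is at most the corresponding term for $(X_A,Y_A,V)$. So we may take $c_0$ to be half of the smallest such infimum.

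*Type $1/2$.* Drop the subscript $A$. Put
$$m=|A|,\qquad\ell=\sum_{i\in A}\ell_i,\qquad\delta=I(X;V|Y),\qquad\Delta=H(Y|X,V)+I(X;V).$$
Let $\rho=\log[P(V|Y)/P(V)]$, which is a function of $(Y,V)$. By Bayes' rule,
$$\ell-\rho=\log\frac{P(V|X,Y)}{P(V|Y)}-\log\frac{P(V|X)}{P(V)}-\log P(Y|X,V).$$
The negative part of a log-likelihood ratio has mean at most $1/\ln2$ times the total variation distance. By Pinsker's inequality, a log-likelihood ratio with mean $x$ thus has absolute mean at most $x+3\sqrt x$. Hence
$$\mathbb E|\ell-\rho|\le\delta+3\sqrt\delta+\Delta+3\sqrt\Delta.\tag{10}$$

Given $(Y,V)$, draw $X'$ and $X''$ independently from $P_{X|Y}$, and let $\ell',\ell''$ be the resulting values of $\ell$. Then $\ell'-\ell''$ is a sum of $m$ independent symmetric variables bounded by $b$. Its variance $v$ is at least $2\sigma^2m$, where $\sigma^2>0$ is the smallest value of $\mathbb E\operatorname{Var}(\ell_i|Y_i)$ among the non-singular laws in the list. Its fourth moment is at most $3v^2+b^2v$.

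The Paley–Zygmund inequality gives $\Pr(|\ell'-\ell''|\ge\sigma\sqrt m)\ge4a$ for a constant $a>0$. Therefore $\Pr(|\ell'-\rho|\ge\sigma\sqrt m/2)\ge2a$. The laws of $(X,Y,V)$ and $(X',Y,V)$ are within $\sqrt\delta$ in total variation. For $\delta\le a^2$ it follows that
$$\mathbb E|\ell-\rho|\ge a\sigma\sqrt m/2.$$
When $\delta$ is below a small enough constant, (10) gives $\Delta+3\sqrt\Delta\ge a\sigma\sqrt m/4$. Since $m\ge1$, this implies $\Delta\ge c\sqrt m$. ∎

## Appendix B: Proof of Lemma 7

Let $\omega$ be a large integer depending only on $b$, and put $w_v=\omega m_v^\theta\log N$. Let $\hat\ell_i$ be $\mathbb E[\ell_i|Y_i]$ rounded down to a multiple of $N^{-\omega}$. Write $X_v,Y_v$ for the data in the subtree of $v$, and $\ell_v,\hat\ell_v$ for the corresponding sums.

Call $(x,y)$ *typical* if $|\ell_v-\hat\ell_v|\le w_v$ at every internal node. For type $0$ this always holds. For type $1/2$, Hoeffding's inequality bounds the failure probability by $2N^{2-\omega}$.

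**Step 1: construction.** Every node has a *carry* $B_v=(g_v,s_v)$. At a leaf, $g_i=\hat\ell_i$ and $s_i=Y_i$. At an internal node $v$, with $u$ ranging over its children, set
$$n_v=\max\Big\{0,\Big\lfloor\sum_ug_u-2w_v\Big\rfloor\Big\},\qquad g_v=\sum_ug_u-n_v.$$
A hash function $\phi_v$ maps $(B_u)_u$ to two bit strings, of lengths $\lceil bN\rceil$ and $\lceil5w_v\rceil$. The second string is $s_v$. The public string $U_v$ is the first string with all but its first $n_v$ bits replaced by fresh fair bits.

Let $\bar U_v$ collect the public strings in the subtree of $v$, and let $\bar{\mathcal U}_v$ be its alphabet. The number of unreplaced bits in $\bar U_v$ is $\nu_v=\hat\ell_v-g_v$. The numbers $g_v,n_v,\nu_v$ depend only on $Y$, and
$$0\le g_v\le3w_v,\qquad n_v>0\Rightarrow g_v\ge2w_v,\qquad H(B_v)\le8w_v.\tag{11}$$
The last bound uses that $g_v$ is a multiple of $N^{-\omega}$.

**Step 2: choice of the hash functions.** For fixed hash functions, define
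$$\zeta_v=\log|\bar{\mathcal U}_v|-H(\bar U_v|X_v),\qquad\alpha_v=H(Y_v|X_v,\bar U_v,B_v).$$
We show that some choice satisfies
$$\sum_{\text{roots }v}(\zeta_v+\alpha_v)\le\eta:=10bN^{3-\omega}.\tag{12}$$

Take the $\phi_v$ to be independent uniformly random functions. Fix $(x,y)$, generate the public strings from $y$, and draw an independent $Y'\sim P_{Y|X=x}$. Given the hash functions, let
$$\Lambda_v=|\bar{\mathcal U}_v|\,P_{\bar U_v|Y_v}(\bar U_v|Y'_v).$$
This is a product of one factor per internal node of the subtree. Averaging over $Y'$, the hash functions and the fresh bits, put
$$p_v=\mathbb E\Lambda_v,\qquad q_v=2^{\ell_v-\nu_v}\,\mathbb E\big[\Lambda_v1\{B_v(Y')=B_v(y)\}\big].$$
Here $\ell_v$ and $\nu_v$ are evaluated at $(x,y)$. At a leaf, $p_i=q_i=1$.

If $Y'$ and $y$ give the same input to $\phi_v$, the factor of $v$ is $2^{n_v}$ and the carries agree. Otherwise the two hash values are independent. The factor then has mean one, and independently the carries agree with probability at most $2^{-5w_v}$. The subtrees of different children are independent, so
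$$p_v\le\prod_up_u+1\{n_v>0\}\,2^{\nu_v-\ell_v}\prod_uq_u,\qquad q_v\le\prod_uq_u+2^{\ell_v-\nu_v-5w_v}\prod_up_u.$$

For typical $(x,y)$, (11) bounds the coefficients of both second terms by $2^{-w_v}\le N^{-\omega}$. By induction, $p_v,q_v\le(1+N^{-\omega})^j$ if the subtree has $j$ internal nodes. For all $(x,y)$ we have $p_v\le2^{bm_v}$ and $q_v\le2^{2bm_v}$.

For fixed hash functions, Bayes' rule gives
$$\zeta_v=\mathbb E\log\mathbb E_{Y'}\Lambda_v,\qquad\alpha_v=\mathbb E\log\Big(2^{\ell_v-\nu_v}\mathbb E_{Y'}\big[\Lambda_v1\{B_v(Y')=B_v(Y)\}\big]\Big).$$
By Jensen's inequality, their averages over the hash functions are at most $\mathbb E\log p_v$ and $\mathbb E\log q_v$. The average of the sum in (12) is thus at most $8N^{2-\omega}+6bN^{3-\omega}\le\eta$. Fix hash functions for which (12) holds.

**Step 3: the roots.** Counting the fresh bits gives
$$I(Y_v;\bar U_v|X_v)\le\mathbb E\nu_v\le H(Y_v|X_v)-\mathbb Eg_v.$$
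Since $B_v$ is a function of $Y_v$, it follows that $H(B_v|X_v,\bar U_v)\ge\mathbb Eg_v-\alpha_v$. Also, $I(X_v;\bar U_v)\le\zeta_v$.

Call a root *closed* if $\mu_{\pi(v)}\le m_v^\theta(\beta-\mu_{\pi(v)})$, and *open* otherwise. Each root releases one more variable $Z_v$, independently across the trees.

- At a closed root, obtain $Z_v$ by applying Lemma 1 to $(X_v,B_v)$ conditionally on each value of $\bar U_v$. Put $\kappa_v=-\log(bN+1)-4$. This tree leaks at most $\zeta_v$.
- At an open root, let $Z_v=B_v$. Put $\kappa_v=I(X_v;\bar U_v,B_v)$, the leakage of this tree. Then $\kappa_v\le\zeta_v+8w_v\le9w_v$.

In both cases,
$$I(B_v;Z_v|\bar U_v)\ge\mathbb Eg_v+\kappa_v-\alpha_v-\zeta_v.\tag{13}$$
Let $U$ consist of all public strings and all $Z_v$.

**Step 4: utility.** Fix a demand $S$. Mark the nodes with $\pi(v)\in S$, and call a non-root node $u$ *cut* if exactly one of $u,u^+$ is marked. Let $T$ consist of $Y_S$ and the carries of the unmarked cut nodes. By (11),
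$$I(Y_S;U)\ge I(T;U)-8\sum_{u\text{ cut}}w_u.$$

Working upward from the leaves, $T$ determines the carry of every marked node. At marked internal nodes it also determines $n_v$ and the first $n_v$ bits of $U_v$. By (12), the joint entropy of the marked public strings is within $\eta$ of their total length. The chain rule and the independence of the trees give
$$I(T;U)\ge\mathbb E\sum_{v\text{ marked, internal}}n_v-\eta+\sum_{\text{marked roots }v}I(B_v;Z_v|\bar U_v).$$
Since $n_v=\sum_ug_u-g_v$, telescoping gives
$$\sum_{v\text{ marked, internal}}n_v\ge\sum_{i\in S}\hat\ell_i-\sum_{u\text{ cut}}g_u-\sum_{\text{marked roots }v}g_v.$$
Combining these bounds with (11)–(13),
$$I(Y_S;U)\ge\sum_{i\in S}H_i-11\sum_{u\text{ cut}}w_u+\sum_{\text{marked roots }v}\kappa_v-3\eta.\tag{14}$$

**Step 5: exact privacy of the closed trees.** Let $U^{\rm c}$ be the output of the closed trees and $X^{\rm c}$ their private data. Then $I(X^{\rm c};U^{\rm c})\le\eta$. For each value $x$ of $X^{\rm c}$, couple $P_{U^{\rm c}|X^{\rm c}=x}$ maximally with $P_{U^{\rm c}}$, and release the second variable in place of $U^{\rm c}$. The new variable is independent of $X$, so the total leakage is exactly $\sum_{\text{open }v}\kappa_v$. This is zero when $\beta=\infty$.

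By Pinsker's inequality, the output changes with probability at most $\sqrt\eta$. Each utility then drops by at most $bN\sqrt\eta+h_2(\sqrt\eta)$, where $h_2$ is the binary entropy. For large $\omega$, this quantity plus $3\eta$ is at most $N^{-2}$ for all $N\ge2$.

Finally, take the weighted sum of (14) over the users with nonempty demands. Their total weight is at most $\sum_i\mu_i$. A node $u$ is cut for total weight $d(\pi(u),\pi(u^+))$, and a root $v$ is marked for total weight $\mu_{\pi(v)}$. The loss of the final mechanism is therefore at most
$$11\sum_{u\text{ not a root}}w_u\,d(\pi(u),\pi(u^+))+\sum_{\text{closed }v}\mu_{\pi(v)}|\kappa_v|+9\sum_{\text{open }v}(\beta-\mu_{\pi(v)})w_v+N^{-2}\sum_i\mu_i.$$
This is the claimed bound. ∎

## Appendix C: Proof of Proposition 1

Let $Y_i$ be a fair bit, and let $X_i$ be $Y_i$ erased with probability $1/2$. This source is non-singular. Index the components by $\mathbb F_2^n$ with $n$ odd, so that $N=2^n$.

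In the first system the demands are all subsets. In the second they are the supports of all affine functions. Both have uniform weights of total one, so $\mu_i=1/2$ and $d(i,j)=1/2$ for $i\ne j$.

For the first system, use Lemma 4 with singleton blocks, $E=\mathcal N$ and a uniformly random $W$. By (6), the mean of the left side is $\bar J_1-J_1(U)$. The composition of $V_i$ does not depend on whether $i\in W$. By Lemma 3, the mean of the right side is therefore at least $c_0N/2$.

For the second system, let $U$ be the coset of $Y$ modulo the Reed–Muller code of degree $(n-1)/2$, which has rate $1/2$. Then $H(Y_S|U)$ is the dimension of the code restricted to $S$. For an affine hyperplane $S$,
$$H(Y_S|U)-I(X;Y_S)=\frac12\binom{n-1}{(n-1)/2}=O(N/\sqrt{\log N}).$$
The difference is zero for the empty set and for the whole space.

The leakage is $I(X;U)=H(Y|X,U)$, the equivocation of the code at erasure probability $1/2$. By [19, Section II], it equals $N\int_0^{1/2}\chi(p)\,dp$, where $\int_0^1\chi=1/2$. Here $\chi(p)$ is the probability of a monotone event in $N-1$ independent Bernoulli$(p)$ bits. The event is invariant under a transitive group, because the code is doubly transitive.

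By the Friedgut–Kalai theorem [20], such a function rises from $\delta$ to $1-\delta$ on an interval of length $w=O(\log(1/\delta)/\log N)$. The integrals $\int_0^{1/2}\chi$ and $\int_{1/2}^1(1-\chi)$ are equal, and at least one of them is at most $\delta+w$. Taking $\delta=1/\log N$ gives
$$I(X;U)=O(N\log\log N/\log N).$$
Hence $G_1=O(N/\sqrt{\log N})$. ∎
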